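# The price of a unified learning rate schedule: Trials versus iterations for bounded-step SGD on quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted-iteration training calls for a small family of learning rate schedules that can replace problem-by-problem design. We measure the cost of such a family for last-iterate SGD on quadratics, with predetermined steps at most $\eta_{\max}\le 1/(2\|H\|)$, where $H$ is the Hessian. A list of $N$ schedules is fixed in advance. On every problem, its best member must come within a factor two of the risk of the best $T$-step schedule with values in $[\eta_{\max}/T,\eta_{\max}]$.

For noiseless least squares with bounded mini-batch curvature and otherwise arbitrary data, the list needs runs of $\Omega\big(T^2/(\log 2N\cdot\log T)^2\big)$ steps. One untuned constant learning rate succeeds in $3T^2$ steps. Thus polynomially many trials improve on a constant rate by at most logarithmic factors in the worst case, and runs of length $O(T)$ require $\exp(\Omega(\sqrt T/\log T))$ trials.

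The answer changes under a two-sided bound on the noise covariance, which Gaussian linear regression satisfies for suitable $\eta_{\max}$. There the optimal run length is $\Theta\big(T(1+\log T/\log N)\big)$ for all $N\ge\log^3T$. Moreover, one bell-shaped schedule with $O(T\log T)$ steps and a tuned peak is at least as good as every $T$-step schedule.

## 1 Introduction

When the number of training iterations is fixed, the learning rate schedule is one of the main choices left. It is usually made by trying several shapes and tuning a few hyper-parameters of each.

Tang et al. [1] ask whether a unified schedule can remove this selection across tasks and budgets. They model training near a minimum by a quadratic whose Hessian varies with the sampled batch, and derive the Unified Budget-Aware (UBA) family, which has one shape parameter $\varphi$. UBA performs well in their experiments.

Their theory, like most schedule theory, controls a worst case over problems. Such a guarantee does not say whether a different schedule would do much better on the problem at hand, and that possibility is the reason people tune. We therefore study the following question.

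> *How many schedules must be tried, and for how many iterations each, to match the best schedule on every problem?*

We call the ratio of the run length to the original budget $T$ the *overhead*. All results concern the last iterate of SGD on quadratics, with predetermined steps in $[0,\eta_{\max}]$ and $\eta_{\max}\|H\|\le1/2$. The benchmark is the best $T$-step schedule in $[\eta_{\max}/T,\eta_{\max}]$.

**Main contributions:**

1. We prove that no small family is a unified choice in the sampled-Hessian model of [1]. Any $N$ schedules need overhead $\Omega(T/(\log2N\cdot\log T)^2)$, even for least squares with two mini-batches (Theorem 1). This covers UBA with all of its parameters tuned exactly (Corollary 1).
2. We show that a constant learning rate has overhead $3T$ in that model (Proposition 1). The lower bound is therefore tight up to logarithms for polynomial $N$.
3. For noise that is regular in the sense of (1) below, we give a one-parameter schedule that matches every schedule with overhead $O(\log T)$ (Theorem 2). No spectral decay or signal-to-noise condition is needed.
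4. For the same class, the optimal overhead with $N\ge\log^3T$ trials is $\Theta(1+\log T/\log N)$ (Theorem 3).

## 2 Related work

**Budgeted training.** Schedules proposed for fixed budgets include linear decay [2], cyclical rates [3], REX [4] and UBA [1]. Naganuma et al. [5] search numerically for near-optimal shapes. Our lower bounds limit what any fixed collection of such shapes can guarantee.

**Learning rate schedule.** Worst-case optimal schedules are known for several convex classes [6, 7]. For least squares, geometric decay is within a logarithm of the minimax rate [8], and a known spectrum can remove that logarithm when it is sufficiently skewed [9].

The closest results are the following. Wu et al. [10] compare geometric and polynomial decay problem by problem, up to a factor that depends on the signal-to-noise ratio. Li et al. [11] and Bordelon and Mori [12] optimize over all schedules for power-law spectra with label noise. In that setting, [11] shows that fine tuning of the shape is often unnecessary. We allow arbitrary spectra and non-monotone competitors, and we bound the performance of all lists of a given size. Steps beyond the stable range [13] are outside our scope.

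**Techniques.** Volterra equations for the risk are standard [14, 11]. Giving equal time to geometric scales is the idea behind [8] and universal restarts [15]. Topollai and Choromanska [16] explain how warm-up limits the leakage of error from sharp to flat directions. Sharma [17] uses a clock coordinate in piecewise-quadratic, possibly discontinuous objectives to bound the sample complexity of learning schedules. Our clock has to work within linear dynamics. We build it by classical rational approximation in the Hardy space [18].

## 3 Budgeted-iteration training

### 3.1 Finite optimization under limited trials

We place the minimizer at the origin and choose units with $\eta_{\max}=1$. A *problem* consists of a matrix $0\prec H\preceq\frac12I$ of any finite dimension, an initial point $W_0$, and a stochastic gradient $G(W,\xi)$ with mean $HW$. A *schedule* is a finite sequence $\eta$ in $[0,1]$. With i.i.d. samples $\xi_t$, SGD runs
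$$W_t=W_{t-1}-\eta_tG(W_{t-1},\xi_t).$$
Let $\mathcal L(W)=W^\top HW$. The *risk* $R(\eta)$ is the expectation of $\mathcal L$ at the last iterate. We write
$$S(\eta)=\sum_t\eta_t,\qquad R_T^*=\min_{\eta\in[1/T,1]^T}R(\eta).$$
The minimizing schedule may depend on the whole problem.

**Definition (Overhead).** A list of schedules is *competitive* on a class $\mathcal F$ if, for every problem in $\mathcal F$, some member has risk at most $2R_T^*$. The overhead $\rho_{\mathcal F}(T,N)$ is the least $\rho$ for which there is a competitive list of at most $N$ schedules, each with at most $\rho T$ steps.

We consider two classes.

**Least squares, $\mathcal F_{\rm LS}$.** Here $G(W,\xi)=H_\xi W$, with $0\preceq H_\xi\preceq I$ and $\mathbb EH_\xi=H$. This is mini-batch least squares with noiseless labels. It is the update in problem (2) of [1].

**Regular noise, $\mathcal F_\chi$.** Fix $\chi\ge1$. We require that, for some $\Gamma\succeq0$ and $\beta,\sigma\ge0$, and for all $W$,
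$$(\beta\mathcal L(W)+\sigma^2)\Gamma\preceq\operatorname{Cov}G(W,\xi)\preceq\chi(\beta\mathcal L(W)+\sigma^2)\Gamma,\qquad\beta\operatorname{tr}(H\Gamma)\le1.\tag{1}$$
Additive noise with any fixed covariance has $\beta=0$ and $\chi=1$. Gaussian linear regression with batch size $B$ has covariance $(\mathcal L(W)H+HWW^\top H+\sigma^2H)/B$, so it lies in $\mathcal F_2$ when $\operatorname{tr}H^2\le B$. The covariance bounds in (1) also follow from the two-sided fourth-moment conditions and well-specified noise of [10].

Both classes contain the noise-free scalar problem with $H=1/2$. A step reduces its loss by a factor of at most four, with equality at step size one. Hence the overhead is always at least one.

Throughout, logarithms are natural, $c,C,T_0$ denote positive absolute constants, and $T\ge T_0$. Schedules are padded with zeros when their lengths differ.

### 3.2 Theoretical analysis

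**Theorem 1.** *Let $N\ge1$ and*
$$1\le\rho\le\frac{cT}{(\log2N\cdot\log T)^2}.$$
*For any $N$ schedules with at most $\rho T$ steps, there is a problem in $\mathcal F_{\rm LS}$, with two equally likely mini-batches, such that*
$$R(\zeta)\ge T\cdot R_T^*$$
*for every schedule $\zeta$ with at most $\rho T$ steps that is within $\ell_1$-distance $1/8$ of one of them.*

The proof builds a problem whose important noise enters during a few short stretches of training. A schedule that knows these stretches slows down only there. A short list must slow down almost everywhere. The next result shows that slowing down everywhere is enough.

**Proposition 1.** *On every problem in $\mathcal F_{\rm LS}$, the schedule with $3T^2$ steps of size $1/T$ has risk at most $2R_T^*$.*

Together these give
$$\frac{cT}{(\log2N\cdot\log T)^2}\le\rho_{\mathcal F_{\rm LS}}(T,N)\le3T.$$
The overhead is therefore $T^{1-o(1)}$ whenever $\log 2N=T^{o(1)}$. Bounded overhead requires $\log N=\Omega(\sqrt T/\log T)$.

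Under regular noise, one shape does nearly as well as all others. Let $\psi(\tau)=1/(1+e^{-\tau})$ and $m=\lceil\log T\rceil+3$. Given a scale $s>0$ and a grid $-m=\tau_0<\dots<\tau_{T'}=m$, put
$$\zeta_t=s\big(\psi(\tau_t)-\psi(\tau_{t-1})\big).\tag{2}$$
On a uniform grid we call this the *bell schedule*. Since $\psi'(\tau)=\frac14\operatorname{sech}^2(\tau/2)$, it warms up and decays exponentially. The scale $s$ sets its peak.

**Theorem 2.** *Let $\eta\in[0,1]^T$ have $S(\eta)=S>0$. Let $\zeta$ be the bell schedule with $\lceil2200\chi mT\rceil$ steps and any scale $s\in[3S,6S]$. Then all $\zeta_t\le1$, and*
$$R(\zeta)\le R(\eta)\quad\text{on every problem in }\mathcal F_\chi.$$

The risk comparison loses no constant, and $\zeta$ depends on $\eta$ only through a factor-two estimate of $S$. Trying the powers of two in $[3,6T]$ as scales therefore attains $R_T^*$. Further trials reduce the overhead at the following rate.

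**Theorem 3.** *For all $N\ge\log^3T$,*
$$c\Big(1+\frac{\log T}{\log2N}\Big)\le\rho_{\mathcal F_\chi}(T,N)\le C\chi\Big(1+\frac{\log T}{\log2N}\Big).$$
*The lower bound holds for every $N\ge1$, already for additive noise with covariance $H$.*

For fixed $\chi$, a sufficiently large constant overhead $\rho$ thus takes $T^{\Theta(1/\rho)}$ trials. The lower bound uses only competitors with $S\in[T/2,T]$. Its case $N=1$ therefore shows that the order $T\log T$ in Theorem 2 is optimal.

## 4 Consequences for existing schedules

Theorem 1 covers neighborhoods of the listed schedules, so it applies to continuous hyper-parameters. One phase of UBA can be written as
$$\eta_t=a+(b-a)\frac{2y_t}{2y_t+\varphi(2-y_t)},$$
where $0\le a\le b\le1$, $\varphi\ge0$, and $y_t\in(0,2)$ is a rising or falling cosine profile.

**Corollary 1.** *Consider all UBA schedules with at most $K$ phases and an optional linear warm-up, each phase having its own length and its own $a,b,\varphi$. If $1\le\rho\le cT/(K^2\log^4T)$, there is a problem in $\mathcal F_{\rm LS}$ on which every such schedule with at most $\rho T$ steps has risk at least $T\cdot R_T^*$.*

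*The same holds for any family that, for each length, is the image of $[0,1]^K$ under a map into $\ell_1$ with Lipschitz constant at most $T^{10}$.*

Such a family needs $\Omega(\sqrt T/\log^2T)$ hyper-parameters to have bounded overhead on all of $\mathcal F_{\rm LS}$.

## 5 Conclusion

For bounded-step SGD on quadratics, the price of a unified schedule depends on the structure of the gradient noise. With $\log^3T$ trials, the overhead is nearly $T$ for arbitrary least-squares data and below order $\log T$ for regular noise. A guarantee that a few shapes suffice must therefore use more than bounds on curvature.

The hard problems in Theorem 1 are engineered. They have dimension $O(T\log2N)$, condition number $T^2$, and an initial loss exponentially larger than the optimal risk. They do not contradict the experiments of [1]. Our constants are not optimized, and we report no experiments.

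The exact dependence on $N$ for $\mathcal F_{\rm LS}$ remains open. Proposition 1 uses the floor $1/T$ in the benchmark. We do not treat momentum, averaging, or schedules built adaptively from observations.

# Appendix

## A Propositions and lemmas

### A.1 Proof of Theorem 1

Put $n=\lceil\log T\rceil$ and $J=\lfloor T/1000\rfloor$.

We attach a random experiment to each schedule $\zeta$. Independently for each $t$, *select* step $t$ with probability $\zeta_t$. Then *mark* each selected step independently with probability $1/2$. Let $\nu_t$ be the number of selected steps among the first $t$.

For $0\le j\le J$, the *$j$-tuple* consists of the $(j+1)$-th selected step and the next $n-1$ marked steps, if these exist. It equals $(t_1,\dots,t_n)$ with probability
$$\pi_j(t_1,\dots,t_n)=\Pr(\nu_{t_1-1}=j)\,\zeta_{t_1}\prod_{l=2}^n\Big[\frac{\zeta_{t_l}}2\prod_{t_{l-1}<r<t_l}\Big(1-\frac{\zeta_r}2\Big)\Big].\tag{3}$$
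Let $Q_j(\zeta)=\|\pi_j\|_2^2$ be its collision probability. We first realize $Q_j$ as a least-squares risk, and then bound it by counting.

**Lemma 1.** *Let $p=10J$ and $q_i=\frac12+\frac{i-1}{4(p-1)}$ for $1\le i\le p$. For each $0\le j\le J$ there are real numbers $|c_i|\le22^p$ such that $a(\nu)=\sum_ic_iq_i^\nu$ satisfies*
$$|a(\nu)|\le1,\qquad|a(\nu)-\mathbf 1\{\nu=j\}|\le\delta:=2(3/4)^J$$
*for all integers $\nu\ge0$.*

*Proof.* Work in the Hardy space of power series with real, square-summable coefficients. The function $\kappa_i(z)=1/(1-q_iz)$ represents evaluation at $q_i$. Let $f=\sum_ic_i\kappa_i$ be the orthogonal projection of $z^j$ onto their span. Its coefficients are $a(\nu)$, and $\|f\|\le1$.

Let $\mathsf B(z)=\prod_i(z-q_i)/(1-q_iz)$. The orthogonal complement of the span consists of the functions vanishing at every $q_i$. It has the orthonormal basis $z^l\mathsf B$, $l\ge0$. Thus
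$$\|z^j-f\|^2=\sum_{l\le j}\widehat{\mathsf B}(l)^2.$$
On $|z|=1/4$, each factor of $\mathsf B$ has modulus at most $(1/4+q_i)/(1+q_i/4)\le16/19$. Cauchy's estimate gives $|\widehat{\mathsf B}(l)|\le4^l(16/19)^p$. Since $4(16/19)^{10}<3/4$, we obtain $\|z^j-f\|\le\delta$.

Let $\mathsf B_i$ be $\mathsf B$ without its $i$-th factor. Then $|c_i\mathsf B_i(q_i)|=|\langle f,\mathsf B_i\rangle|\le1$, and
$$|\mathsf B_i(q_i)|\ge\prod_{l\ne i}|q_i-q_l|=\frac{(i-1)!\,(p-i)!}{(4(p-1))^{p-1}}\ge(8e)^{-(p-1)}.$$
This bounds $c_i$. ∎

**Lemma 2.** *Put $\epsilon=T^{-2n}$ and $\Theta=4^{n-1}\epsilon^{2n}/(2T^2)$. For each $0\le j\le J$ there is a problem $\mathcal P_j\in\mathcal F_{\rm LS}$, with $\xi$ uniform on $\{\pm1\}$, such that:*

*(a) if $S(\zeta)\le2J+1$, then $R(\zeta)\ge1$;*

*(b) if $\zeta$ has at most $T^2$ steps, then $R(\zeta)\ge\Theta\big(Q_j(\zeta)/8-e^{-\sqrt T}\big)$;*

*(c) if $\zeta$ has $T$ steps and $S(\zeta)\ge T/2$, then $R(\zeta)\le\Theta\big(2Q_j(\zeta)+T^{-n}\big)$.*

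*Proof.* Take $H$ diagonal, with the following coordinates.

| Coordinates | Eigenvalue | Initial value |
|---|---|---|
| clock $u_1,\dots,u_p$ | $1-q_i$ | $c_i$ |
| relay $v_1,\dots,v_{n-1}$ | $1/2$ | $0$ |
| output $v_n$ | $1/(2T^2)$ | $0$ |
| one isolated coordinate | $1/2$ | $\sqrt2\cdot2^{2J+1}$ |

Let $E$ be the adjacency matrix of the graph with edges $u_iv_1$ for $i\le p$ and $v_lv_{l+1}$ for $l<n$. Then $\|E\|\le\sqrt p+2\le\sqrt T$. Set $H_\xi=H-\xi\epsilon E$. Since $\epsilon\|E\|\le1/(2T^2)$, we have $0\preceq H_\xi\preceq I$. Also $\|W_0\|^2\le e^{T/10}$, because $p\le T/100$.

Claim (a) follows from the isolated coordinate and the inequality $(1-x/2)^2\ge4^{-x}$ on $[0,1]$.

Expand the product of the matrices $(I-\zeta_tH)+\xi_t\zeta_t\epsilon E$. The last iterate is $\sum_A(\prod_{t\in A}\xi_t)\,x_A$, where $A$ is the set of steps at which the second summand is chosen. The sign products are orthonormal, so
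$$R(\zeta)=\sum_Ax_A^\top Hx_A.$$
If $A$ has first element $t$, the first application of $E$ gives
$$E\prod_{r<t}(I-\zeta_rH)W_0=f_tv_1,\qquad f_t=\sum_ic_i\prod_{r<t}(1-\zeta_r+\zeta_rq_i)=\mathbb E\,a(\nu_{t-1}).$$
By Lemma 1, $|f_t|\le1$ and $|f_t-\Pr(\nu_{t-1}=j)|\le\delta$.

The output coordinate of $x_A$ vanishes when $|A|<n$. For $A=\{t_1<\dots<t_n\}$, only the walk $v_1,\dots,v_n$ reaches it. Its value is
$$\epsilon^n2^{n-1}\,\tilde\pi(A)\prod_{r>t_n}\Big(1-\frac{\zeta_r}{2T^2}\Big),$$
where $\tilde\pi$ is (3) with $f_{t_1}$ in place of $\Pr(\nu_{t_1-1}=j)$.

With at most $T^2$ steps, the last product lies in $[1/2,1]$. These terms therefore contribute between $\Theta\|\tilde\pi\|_2^2/4$ and $\Theta\|\tilde\pi\|_2^2$ to the risk. For fixed $t_1$, the product over $l$ in (3) sums to at most one, so $\|\tilde\pi-\pi_j\|_1\le\delta T^2$. Hence
$$Q_j/2-\delta^2T^4\le\|\tilde\pi\|_2^2\le2Q_j+2\delta^2T^4.$$
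As $\delta=e^{-\Omega(T)}$, this proves (b).

For (c), we bound the remaining terms. If $|A|\le n$, the non-output part of $x_A$ has stayed in coordinates with eigenvalue at least $1/4$. All these parts together contribute at most
$$(T+1)^n\|W_0\|^2e^{-(T/2-n)/2}\le e^{-T/8}.$$
If $|A|=l>n$, then $|f_t|\le1$ gives $\|x_A\|\le(\epsilon\sqrt T)^l$. There are at most $T^l$ such sets, so they contribute at most
$$\sum_{l>n}(\epsilon T)^{2l}\le2(\epsilon T)^{2n+2}\le4\Theta T^{4-2n}.$$
Since $\Theta=e^{-O(\log^3T)}$, these two bounds and $2\Theta\delta^2T^4$ sum to at most $\Theta T^{-n}$. ∎

Let $w=4n+1$ and $M=\lfloor J/w\rfloor$. Call $0,w,\dots,(M-1)w$ the *slots*. A fixed schedule has a large collision probability at most slots.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $1\le\rho\le T$, and let $\zeta$ have at most $\rho T$ steps and $S(\zeta)\ge2J$. At least half of the slots $j$ satisfy*
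$$Q_j(\zeta')\ge(C_1\rho)^{-n}$$
*for every schedule $\zeta'$ with at most $\rho T$ steps and $\|\zeta'-\zeta\|_1\le1/8$.*

*Proof.* Let $\Lambda=16\rho T/M$, which is $O(\rho n)$. Let $\mathcal E_j$ be the event that the $j$-tuple exists and has $t_n-t_1\le\Lambda$.

By Chernoff's bound, at least $J$ steps are selected except with probability $e^{-J/4}$. On that event, associate to slot $j$ the selected steps numbered $j+1,\dots,j+w$. These groups occupy disjoint ranges of step indices, so at most $M/16$ of them have span greater than $\Lambda$. By Hoeffding's inequality, the last $4n$ steps of a group contain at least $n-1$ marks except with probability $e^{-n/2}$.

The average of $\Pr(\mathcal E_j^c)$ over slots is therefore at most $1/16+e^{-J/4}+e^{-n/2}\le1/8$. Hence $\Pr(\mathcal E_j)\ge3/4$ for at least half of the slots.

The experiments for $\zeta$ and $\zeta'$ can be coupled to agree except with probability $1/8$. For the same slots, $\mathcal E_j$ thus has probability at least $1/2$ under $\zeta'$. The number of tuples allowed by $\mathcal E_j$ is at most
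$$\rho T\binom{\lfloor\Lambda\rfloor}{n-1}\le e^{2n}\Big(\frac{e\Lambda}{n-1}\Big)^{n-1}\le\frac14(C_1\rho)^n.$$
Cauchy–Schwarz completes the proof. ∎

A schedule tailored to a few slots does much better.

**Lemma 4.** *Let $j_1,\dots,j_k$ be slots, and suppose $D=\lfloor T/(384k^2n^2)\rfloor\ge1$. There is $\eta\in[1/T,1]^T$ with $S(\eta)\ge T/2$ and $Q_{j_i}(\eta)\le D^{-n}$ for every $i$.*

*Proof.* Put $b=64kn^2$. Build a sequence from *units* numbered $1,2,\dots$. A unit whose number is within $b$ of some $j_i$ is *slow* and consists of $D$ steps of size $1/D$. Every other unit is one step of size one.

There are at most $3kb$ slow units, containing at most $3kbD\le T/2$ steps. Let $\eta$ consist of the first $T$ steps. Then $S(\eta)\ge T/2$. It contains every slow unit, since $J+b\le T/2$.

The number of selected steps in the first $r$ units has mean $r$. Its variance is at most $3kb$, because steps of size one are always selected. By Bernstein's inequality, a deviation of at least $b/2$ in a given direction has probability at most $e^{-b/(32k)}$.

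Fix $j=j_i$. Apply this bound at $r=j+b/2$, and at $r=j-b$ if that is positive. Except with probability $2e^{-b/(32k)}$, the $(j+1)$-th selected step lies in a unit numbered in $(j-b,j+b/2]$. The units in $(j+b/2,j+b]$ contain $b/4$ marks in expectation. By Chernoff's bound, they contain at least $b/8\ge n$ marks except with probability $e^{-b/32}$.

So the $j$-tuple lies entirely in slow units except with probability $3e^{-2n^2}\le D^{-n}$. Any particular tuple that is not entirely in slow units has probability at most $D^{-n}$. A tuple entirely in slow units also has probability at most $D^{-n}$, since all its steps must be selected. Therefore $Q_j\le\max\pi_j\le D^{-n}$. ∎

**Proof of Theorem 1.** Let $k=\lceil\log_2(2N)\rceil$, and take $D$ from Lemma 4. For small enough $c$, the hypothesis gives $D\ge e^3C_1\rho$. In particular $k,\rho\le T$.

Call a listed schedule *long* if its sum is at least $2J$. Draw $k$ independent uniform slots. For each long schedule, the probability that all of them miss the slots supplied by Lemma 3 is at most $2^{-k}\le1/(2N)$. Fix a draw for which this happens to no long schedule.

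Take the direct sum of $\mathcal P_{j_1},\dots,\mathcal P_{j_k}$, driven by the same $\xi$. Risks add, so Lemmas 2(c) and 4 give
$$R_T^*\le3k\Theta D^{-n}.$$
If $\zeta$ is near a listed schedule that is not long, Lemma 2(a) gives $R(\zeta)\ge1\ge TR_T^*$. If it is near a long one, Lemmas 2(b) and 3 give
$$R(\zeta)\ge\frac\Theta{16}(C_1\rho)^{-n}\ge\frac{T^3}{16}\Theta D^{-n}\ge TR_T^*.$$
The first inequality uses $(C_1\rho)^{-n}=e^{-O(\log^2T)}$. ∎

### A.2 Proof of Proposition 1

Fix $\eta\in[1/T,1]^T$ and extend it by $\eta_j=1/T$ for $j>T$. Let $\ell_j$ be its risk after $j$ steps. Put $T'=3T^2$.

We run $\eta$ with random pauses. Start from $Y_0=W_0$ and $\nu_0=0$. At time $t$, toss a coin $b_t$, independently of the data, with success probability $1/(T\eta_{\nu_{t-1}+1})\in[1/T,1]$. Set
$$Y_t=(I-b_t\eta_{\nu_{t-1}+1}H_{\xi_t})Y_{t-1},\qquad\nu_t=\nu_{t-1}+b_t.$$
Averaging over the coins with the data fixed gives
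$$\mathbb E[Y_t\mid\xi]=(I-H_{\xi_t}/T)\,\mathbb E[Y_{t-1}\mid\xi].$$
Thus $\mathbb E[Y_t\mid\xi]$ is the iterate of the constant schedule. Given the coins, $Y_t$ has the law of iterate number $\nu_t$ of $\eta$. By Jensen's inequality, the constant schedule has risk at most $\mathbb E\,\ell_{\nu_{T'}}$.

Since $I-\eta_jH\succeq I/2$ and the noise is centered, $\ell_j\ge\ell_{j-1}/4$. Hence
$$\mathbb E\big[\ell_{\nu_{T'}};\,\nu_{T'}<T\big]\le4^T\ell_T\,\mathbb E\,4^{-\nu_{T'}}\le4^T\Big(1-\frac3{4T}\Big)^{3T^2}\ell_T\le2^{-T}\ell_T.$$

For $j>T$, we use $\mathbb E\|(H_\xi-H)W\|^2\le\mathcal L(W)$ and $\lambda(1-\lambda/T)^{2u}\le T/(2u+1)$. The noise increments are orthogonal, so
$$\ell_j\le\ell_T+\frac1T\sum_{u=0}^{j-T-1}\frac{\ell_{j-u-1}}{2u+1}.$$
For $j\le T'$, the coefficients in the sum total at most $(1+\log T')/T\le1/3$. Induction gives $\ell_j\le\frac32\ell_T$ for $T\le j\le T'$. Therefore $\mathbb E\,\ell_{\nu_{T'}}\le2\ell_T$. Minimizing over $\eta$ proves the claim. ∎

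### A.3 Proof of Theorem 2

Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Put $\gamma_i=\lambda_i\Gamma_{ii}$ and $y_{t,i}=\lambda_i\mathbb EW_{t,i}^2$. Write $q(y)=\beta\sum_iy_i+\sigma^2$. By (1),
$$y_{t,i}=(1-\eta_t\lambda_i)^2y_{t-1,i}+\theta_{t,i}\eta_t^2\gamma_i\,q(y_{t-1}),\qquad\theta_{t,i}\in[1,\chi].\tag{4}$$

For a piecewise constant $g\ge0$ on $[0,A]$, solve
$$z_i'=-\lambda_iz_i+g(u)\gamma_i\,q(z),\qquad z(0)=y_0,$$
and put $Z(g)=\sum_iz_i(A)$. This flow preserves nonnegativity and the coordinatewise order.

**Lemma 5.** *For a schedule $\eta$, let $g_\eta^-$ equal $\eta_t/6$ on consecutive intervals of lengths $3\eta_t$. Let $g_\eta^+$ equal $2\chi\eta_t$ on consecutive intervals of lengths $2\eta_t$. Then*
$$Z(g_\eta^-)\le R(\eta)\le Z(g_\eta^+).$$

*Proof.* By order preservation, it suffices to compare one step of size $x$ from a common state $y\ge0$.

For $g^+$, we have $q(z(u))\ge e^{-u/2}q(y)$. Variation of constants gives
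$$z_i(2x)\ge e^{-2x\lambda_i}y_i+4e^{-x}\chi x^2\gamma_iq(y),$$
which is at least the right side of (4).

For $g^-$, the condition $\beta\sum_i\gamma_i\le1$ gives $q(z(u))\le e^{xu/6}q(y)$. Thus
$$z_i(3x)\le e^{-3x\lambda_i}y_i+(e^{x^2/2}-1)\gamma_iq(y).$$
This is at most the right side of (4), since $e^{x^2/2}-1\le x^2$ and $e^{-3v}\le(1-v)^2$ for $v\in[0,1/2]$. ∎

**Lemma 6.** *Let $g>0$ on $[0,A]$ and $h\ge0$ on $[0,B]$ be piecewise constant, with $B\ge A$. Let $\phi:[0,B]\to[0,A]$ be a random smooth map with $0<\phi'\le1$ and $\phi(0)+A-\phi(B)\le1/2$. If*
$$h(u)\,\mathbb E\frac1{g(\phi(u))\phi'(u)}\le\frac34\quad\text{for all }u,$$
*then $Z(h)\le Z(g)$.*

*Proof.* Let $F(u)=\sum_iy_{0,i}e^{-\lambda_iu}$ and $K(u)=\sum_i\gamma_ie^{-\lambda_iu}$. Iterating variation of constants gives
$$Z(g)=F(A)+\sum_{l\ge1}\int_{0<u_1<\dots<u_l<A}V_l(u_1,u_2-u_1,\dots,A-u_l)\prod_ig(u_i)\,du,$$
where
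$$V_l(d_0,\dots,d_l)=\beta^{l-1}(\beta F(d_0)+\sigma^2)K(d_1)\cdots K(d_l).$$
Increasing one argument of $V_l$ by $x$ multiplies it by a factor in $[e^{-x/2},1]$.

We compare the series for $g$ and $h$ term by term. First, $F(B)\le F(A)$. In the $l$-th integral for $g$, restrict all points to the range of $\phi$ and change variables. The map $\phi$ does not enlarge interior gaps, and it enlarges the two end gaps by at most $1/2$ in total. With $a(u)=g(\phi(u))\phi'(u)$, that integral is at least
$$e^{-1/4}\int_{0<u_1<\dots<u_l<B}V_l(u_1,u_2-u_1,\dots,B-u_l)\prod_ia(u_i)\,du.$$
Now average over $\phi$. Two applications of Jensen's inequality give
$$\mathbb E\prod_ia(u_i)\ge\prod_ie^{\mathbb E\log a(u_i)}\ge\prod_i\frac1{\mathbb E[1/a(u_i)]}\ge(4/3)^l\prod_ih(u_i).$$
Since $\frac43e^{-1/4}>1$, the term for $g$ is at least the term for $h$. ∎

Fix $\eta\in[0,1]^T$ with sum $S>0$, and delete its zero steps. Put $g=g_\eta^-$ and $A=3S$. Let $\mu$ be the measure on $\mathbb R$ with density
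$$\mu'(\tau)=\frac{A\psi'(\tau)}{18\,g(A\psi(\tau))}.$$
Each step of $\eta$ contributes mass one, so $\mu(\mathbb R)\le T$. Also $\mu'\ge S\psi'$, since $g\le1/6$. The measure $\mu$ records where $\eta$ spends its iterations.

**Lemma 7.** *Let $\zeta$ be given by (2), with $s\in[3S,6S]$ and $\Delta_t=\tau_t-\tau_{t-1}$. Suppose that for every $t$ and every $\tau\in[\tau_{t-1},\tau_t]$,*
$$\Delta_t\max\big\{1,\mu[\tau-\tfrac12,\tau+\tfrac12]\big\}\le\frac1{1100\chi}.\tag{5}$$
*Then all $\zeta_t\le1$, and $R(\zeta)\le R(\eta)$ on $\mathcal F_\chi$.*

*Proof.* We use $|(\log\psi')'|\le1$ repeatedly. For $\tau\in[\tau_{t-1},\tau_t]$,
$$\zeta_t\le s\Delta_te^{\Delta_t}\psi'(\tau),\qquad\mu[\tau-\tfrac12,\tau+\tfrac12]\ge e^{-1/2}S\psi'(\tau).$$
With (5), these give $\zeta_t\le1$.

The function $h=g_\zeta^+$ is defined on $[0,B]$, where $B=2s\tanh(m/2)\ge A$. Parametrize this interval by $u=2s(\psi(\tau)-\psi(-m))$. Draw $\theta$ uniformly from $[-\frac12,\frac12]$ and set
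$$\phi(u)=A\psi(\tau+\theta).$$
Then $\phi'(u)=A\psi'(\tau+\theta)/(2s\psi'(\tau))\le e^{1/2}/2<1$. Both $\phi(0)$ and $A-\phi(B)$ are at most $3Te^{1/2-m}<1/4$. Finally,
$$\frac1{g(\phi(u))\phi'(u)}=\frac{36s\,\psi'(\tau)\,\mu'(\tau+\theta)}{A^2\psi'(\tau+\theta)^2}\le\frac{36e\,s}{A^2\psi'(\tau)}\,\mu'(\tau+\theta).$$
Average over $\theta$ and multiply by $h(u)=2\chi\zeta_t$. Since $s\le2A$, the result is at most
$$288e^{1+\Delta_t}\chi\Delta_t\,\mu[\tau-\tfrac12,\tau+\tfrac12]<\tfrac34.$$
Lemmas 5 and 6 give $R(\zeta)\le Z(h)\le Z(g)\le R(\eta)$. ∎

**Proof of Theorem 2.** The uniform grid has $\Delta_t\le1/(1100\chi T)$. Since $\mu(\mathbb R)\le T$, condition (5) holds. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Fix an integer $1\le k\le m$ and cut $[-m,m]$ into equal intervals $I_1,\dots,I_k$. For every vector of positive integers $(n_1,\dots,n_k)$ with sum at most $3k$, form a grid by cutting each $I_j$ into $\lceil2200\chi n_jTm/k^2\rceil$ equal parts. There are $\binom{3k}k\le8^k$ such grids. Each has at most $6600\chi Tm/k+k$ steps.

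List the schedules (2) for these grids and all powers of two $s\in[3,6T]$. Discard any that has a step above one.

Let $\eta$ attain $R_T^*$. Its sum $S$ lies in $[1,T]$, so one of the scales lies in $[3S,6S]$. Let $I_j^+$ be $I_j$ enlarged by $1/2$ on both sides. Each point lies in at most two enlarged intervals. Hence
$$n_j=\lfloor k\mu(I_j^+)/T\rfloor+1$$
satisfies $\sum_jn_j\le3k$. The corresponding mesh on $I_j$ is at most $k/(1100\chi n_jT)$. Since $k\le T$, this implies (5). By Lemma 7, this schedule is not discarded and has risk at most $R_T^*$.

The list has at most $8^k(\log_2T+2)$ members. For $N\ge\log^3T$, the choice $k=\min\{m,\lfloor\frac12\log_8N\rfloor\}$ gives the bound.

**Lower bound.** Let $M=\lfloor\frac12\log_2T\rfloor$ and $k=\lfloor2\log_2N\rfloor+1$. If $k>M$, the bound follows from $\rho\ge1$. Assume $k\le M$.

For $j_1,\dots,j_k\in\{1,\dots,M\}$, take
$$H=\operatorname{diag}(2^{-M},2^{-j_1},\dots,2^{-j_k})$$
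and additive noise with covariance $H$. Put initial loss one in the first coordinate and zero in the others. A coordinate with eigenvalue $\lambda$ contributes the variance
$$v_\lambda(\zeta)=\lambda^2\sum_t\zeta_t^2\prod_{r>t}(1-\zeta_r\lambda)^2.$$

*A tailored schedule.* Put $\alpha=T/(2(k+1))$ and $\omega(r)=1+\alpha\sum_\lambda\lambda e^{-\lambda r}$, summing over the $k+1$ eigenvalues. Define $r_i$ by $\int_0^{r_i}\omega=i$, and set $d_i=r_i-r_{i-1}$. Let $\eta=(d_T,\dots,d_1)$.

Since $1\le\omega\le T$, this schedule lies in $[1/T,1]^T$. Its sum $r_T$ is at least $T/2$. Moreover $d_i\le e^{\lambda r_i}/(\alpha\lambda)$ for each eigenvalue, so
$$v_\lambda(\eta)\le\frac\lambda\alpha\sum_id_ie^{\lambda r_i-2\lambda r_{i-1}}\le\frac{e\lambda}\alpha\sum_id_ie^{-\lambda r_i}\le\frac e\alpha.$$
The bias is at most $e^{-\sqrt T}$. Therefore $R_T^*\le23k^2/T$.

*An arbitrary list.* Consider $N$ schedules with at most $T'$ steps. A member with sum below $2^{M-1}$ has bias at least $1/4$, which exceeds $46k^2/T$.

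For any other member $\zeta$, lay its steps along $[0,S(\zeta)]$ in reverse order, as intervals of lengths $\zeta_t$. Let $n_j$ count those that overlap $[2^{j-2},2^{j-1}]$ in positive length. These $M$ windows have disjoint interiors, so $\sum_jn_j\le T'+M$.

For $\lambda=2^{-j}$, each counted step has $\prod_{r>t}(1-\zeta_r\lambda)\ge1/2$. Their sizes sum to at least $1/(4\lambda)$. Cauchy–Schwarz gives
$$v_\lambda(\zeta)\ge\frac1{64n_j}.$$

Say that $\zeta$ *serves* $j$ if $n_j>8(T'+M)/M$. It serves at most $M/8$ indices. Draw $j_1,\dots,j_k$ independently and uniformly. The probability that $\zeta$ serves at least $k/2$ of them is at most $2^k8^{-k/2}<1/N$. Hence for some draw, every member with sum at least $2^{M-1}$ has risk at least
$$\frac k2\cdot\frac M{512(T'+M)}.$$
If the list is competitive, this is at most $46k^2/T$. Thus $T'+M\ge MT/(47104k)$. Since $T'\ge T\ge M$, we conclude that $T'/T=\Omega(\log T/\log2N)$. Combining this with $\rho\ge1$ proves the lower bound. ∎

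### A.5 Proof of Corollary 1

Here $\rho T\le T^2$ and $K\le T$. There are $T^{O(K)}$ choices for the lengths and directions of the phases and the length of the warm-up. Fix one choice.

Each entry $2y_t/(2y_t+\varphi(2-y_t))$ lies in $[0,1]$ and is monotone in $\varphi$. As $\varphi$ ranges over $[0,\infty)$, the profile of a phase therefore traces a curve of $\ell_1$-length at most $T^2$. The schedule is also $T^2$-Lipschitz in each of $a$, $b$ and the endpoints of the warm-up.

Discretizing each parameter into $O(KT^2)$ values gives a $1/8$-net of the family with $N=T^{O(K)}$ members. A grid on $[0,1]^K$ gives the same bound for the Lipschitz families. Apply Theorem 1 to this net. ∎
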